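# Tight Local Memory Bounds for $O(\log\log n)$-Round MIS and Matching on Forests and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghaffari, Grunau, and Jin [DISC'20] gave $O(\log\log n)$ round Massively Parallel Computation algorithms for maximal independent set (MIS) and maximal matching on sparse graphs, and for coloring trees. These use local memory $S=n^\delta$ for a constant $\delta>0$. We determine how far $S$ can be lowered for the first two problems.

We prove an unconditional lower bound of $\Omega(\log_S n)-O(1)$ rounds for MIS, maximal matching, and $n^{1/3}$-coloring on forests. It applies to all randomized algorithms that succeed with high probability, including those that respect the memory limit only with high probability. We also give randomized $O(\log_S n+\log\log n)$ round algorithms for MIS and maximal matching on graphs of polylogarithmic arboricity. They use near-linear global memory and work for every $S$ above a sufficiently large polylogarithm. For these two problems, the threshold for $O(\log\log n)$ rounds is therefore $S=n^{\Theta(1/\log\log n)}$.

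## 1 Introduction and Related Work

We study how the round complexity of MIS, maximal matching, and coloring on sparse graphs depends on the memory of a single machine. We describe the model and the earlier results, and then state our bounds.

### 1.1 Massively Parallel Computation

In the Massively Parallel Computation (MPC) model [KSV10, GSZ11], the edges of an $n$-vertex graph are spread arbitrarily over machines with a *local memory* of $S$ words each. A word has $\Theta(\log n)$ bits. In one round, a machine computes locally and then sends and receives at most $S$ words. The *global memory* is the sum of the local memories. The output is a list of vertices, edges, or colored vertices, distributed over the machines.

A run *succeeds* if it respects the memory limits and its output is correct. An algorithm works *with high probability* (w.h.p.) if it succeeds with probability at least $1-1/n$ on each legal input. Nothing is required on other inputs or in failing runs. This matters, because many MPC algorithms, including those of [GGJ20], bound their memory usage only w.h.p.

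### 1.2 State-of-the-Art

For $S=n^\delta$, Brandt, Fischer, and Uitto [BFU19] solved MIS on trees in $O(\log^3\log n)$ rounds. Behnezhad et al. [BBD+19] obtained $O(\log^2\log n)$ rounds for MIS and maximal matching on graphs of polylogarithmic arboricity. Ghaffari, Grunau, and Jin [GGJ20] reduced this to $O(\log\log n)$ by pipelining, and they 4-colored trees in the same time. Deterministic $O(\log\log n)$ round algorithms followed, for MIS and matching [FGG23] and for 3-coloring forests [GLM+23].

All of these works treat $\delta$ as a constant. In [GGJ20], each of the $\Theta(\log\log n)$ iterations spends $\Omega(1/\delta)$ rounds on simulation. Thus at $S=n^{1/\log\log n}$ that algorithm again takes $\Omega(\log^2\log n)$ rounds.

On the hardness side, Ghaffari, Kuhn, and Uitto [GKU19] proved an $\Omega(\log\log n)$ lower bound for maximal matching on forests; see also [CDP21]. It assumes the one-versus-two cycles conjecture and covers only component-stable algorithms.

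Unconditional $\Omega(\log_S n)$ bounds are known for computing OR [Goo99], connectivity [RVW18], and the one-versus-two cycles problem [CMT20]. These concern problems with a single correct answer. Moreover, the polynomial method of [RVW18, CMT20] needs the memory limit to hold in every run, even on inputs that violate the promise. MacKenzie and Ramachandran [MR98] studied randomized lower bounds in related bandwidth-limited models. Finally, an $\omega(\log_S n)$ bound for a problem in $\mathsf P$, with polynomially many machines, would separate $\mathsf{NC}^1$ from $\mathsf P$ [RVW18].

### 1.3 Our Contribution

Our first result is a lower bound that needs no conjecture and no stability assumption.

**Theorem 1.** *Let $2\le S\le n$. Any MPC algorithm with local memory $S$ that w.h.p. computes an MIS, a maximal matching, or a coloring with at most $n^{1/3}$ colors of every $n$-vertex forest needs at least*
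$$\frac{\log n}{24\log(50S)}-O(1)$$
*rounds. This holds for any number of machines and with shared randomness. It holds even if all trees have constant diameter, all degrees are known in advance, and the input is given as adjacency arrays at fixed locations.*

The last condition shows that the bound does not come from having to sort the input. The main tool is a sensitivity bound for algorithms that may occasionally overflow (Lemma 7), which is not specific to graphs.

Our second result shows that this cost has to be paid only once, rather than in each of $\log\log n$ iterations.

**Theorem 2.** *For every constant $c$ there is a constant $C$ such that the following holds for $\log^C n\le S\le n$. On graphs of arboricity $\alpha\le\log^c n$, an MIS and a maximal matching can be computed w.h.p. in $O(\log_S n+\log\log n)$ MPC rounds, using local memory $S$ and global memory $\tilde O(n)$.*

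For $S=n^\delta$, the bound is $O(1/\delta+\log\log n)$. The two theorems have the following consequences for MIS and maximal matching, both on forests and on graphs of polylogarithmic arboricity.

- For $\log^C n\le S\le n^{1/\log\log n}$, the randomized round complexity is $\Theta(\log_S n)$.
- The $O(\log\log n)$ bound of [GGJ20] is attainable with $S=n^{\varepsilon/\log\log n}$ for every constant $\varepsilon>0$. It is unattainable with $S=n^{o(1/\log\log n)}$.

The impossibility also applies to coloring forests. We do not prove a matching upper bound for a constant number of colors.

### 1.4 Preliminaries and Notations

We write $N[v]$ for the closed neighborhood of $v$. A *partial solution* is an independent set or a matching. To *remove* it means to delete the independent set with its neighbors, or to delete the matched vertices. A solution of the remaining graph then completes it. If the arboricity is at most $\alpha$, any $k$ vertices induce at most $\alpha k$ edges.

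Our algorithm uses four known facts.

**Fact 3** [Goo99, GSZ11]. *Sorting and prefix sums on $\mathrm{poly}(n)$ items take $O(\log_S n)$ rounds and linear global memory.*

We use Fact 3 only a constant number of times. Everything else is performed by named *agents*, such as vertices and edges, that exchange messages.

**Fact 4.** *Let $S\ge\log^4 n$. Suppose that in each of $\mathrm{polylog}\,n$ rounds, every agent stores, sends, and receives at most $\sqrt S$ words, and all agents together use at most $W\le\mathrm{poly}(n)$ words. After an $O(\log_S n)$ round setup, w.h.p. each of these rounds can be simulated in $O(1)$ MPC rounds with $O(W+S)$ global memory.*

To see this, assign agents to machines by an $O(\log n)$-wise independent hash function, whose seed is broadcast once. The loads of the agents do not depend on this function, so the Chernoff bound of [SSS95] applies.

**Fact 5** ([BEPS16, Theorem 7.2], in the form of [GGJ20, Lemma 3]). *There is a threshold $\Delta^*=(\alpha\log n)^{O(1)}$ such that for each $\Delta\ge\Delta^*$ there is an $O(1)$-round LOCAL algorithm $\mathrm{Reduce}(\Delta)$ with the following guarantee. On a graph with at most $n$ vertices, arboricity at most $\alpha$, and maximum degree at most $\Delta$, it finds a partial solution. W.h.p., removing this solution divides the number of vertices of degree above $\sqrt\Delta$ by at least $\Delta$. States, random strings, and messages have $\mathrm{polylog}\,n$ bits, and a vertex $v$ needs $\deg(v)\,\mathrm{polylog}\,n$ working space.*

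**Fact 6** [Gha16]. *On graphs of maximum degree $\Delta$, there is an $O(\log\Delta)$-round algorithm with short messages that finds an independent set whose removal w.h.p. leaves components of size $O(\Delta^4\log n)$.*

The failure probabilities in these facts can be taken to be any inverse polynomial. By Fact 6, a graph of polylogarithmic degree can be solved in $O(\log\log n)$ rounds with polylogarithmic memory per vertex. Indeed, we collect the small components by graph exponentiation [LW10] and solve them locally. For matching, we do this on the line graph.

## 2 The Lower Bound

In this section we prove Theorem 1. Section 2.1 gives the idea, Section 2.2 proves the sensitivity bound, and Section 2.3 constructs the hard forests.

### 2.1 Overview

Suppose that each of many possible changes to the input would cause a new message to some machine. Then making many of these changes at once should flood that machine. This idea goes back to Cook, Dwork, and Reischuk [CDR86].

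The obstacle is that a randomized algorithm may be willing to fail on exactly the combinations that we select. We therefore combine changes at random, and we count only changes that lead to inputs on which the earlier rounds behave well. The probability of behaving badly then at most doubles per round.

It follows that, in few rounds, a high-degree vertex is unlikely to notice that a random one of its edges was rewired. We use this to insert an edge between two vertices whose outputs conflict.

### 2.2 Sensitivity with rare overflow

A *cube of inputs* is a family of legal inputs indexed by $x\in\{0,1\}^N$, in which each word of the initial memory depends on at most one coordinate of $x$. The *state* of a machine consists of its initial memory and all messages it has received. Once the random bits are fixed, the state determines what the machine sends next and what it outputs. Let $e_i$ be the $i$-th unit vector.

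**Lemma 7.** *Suppose an $r$-round algorithm succeeds with probability at least $1-1/N$ on every input of a cube. Put $K=(50S)^{2r+1}$. Fix an input $x$ and a machine $M$, and choose $i\in[N]$ uniformly. With probability at least $1-K/N$, the runs on $x$ and $x\oplus e_i$ with the same random bits both succeed and leave $M$ in the same state.*

*Proof.* Let $K_t=S(50S)^{2t}$. Let $R_k$ be the XOR of $k$ independent uniformly random unit vectors. We say that two inputs *differ at $(M,t)$* if they lead to different states of $M$ after round $t$.

First fix the random bits of the algorithm. Let $G_0$ be the set of inputs on which it succeeds. For $0\le t\le r$, let $G_{t+1}$ consist of those $x\in G_t$ such that, for all machines $M$ and all $k\ge1$,
$$\Pr_{y=x\oplus R_k}\big[\,y\in G_t\text{, and $x,y$ differ at }(M,t)\,\big]\le \frac{K_tk}{N}.\tag{1}$$
An initial state depends on at most $S$ coordinates, so $G_1=G_0$.

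**Claim.** *Let $1\le t\le r$ and $k^*=\lfloor 34SN/K_t\rfloor$. Every $x\in G_t\setminus G_{t+1}$ satisfies $\Pr[x\oplus R_{k^*}\notin G_{t-1}]\ge 1/2$.*

To prove the claim, let $M$ and $k$ violate (1). Put $p=K_tk/(2N)$ and $\beta=K_{t-1}k/N$, so that $\beta=p/(1250S^2)$. Let $W$ consist of $M$ and the machines that send to $M$ in round $t$ on input $x$. Since the run on $x$ succeeds, $|W|\le S+1$.

Call $y$ a *trigger* if $y\in G_t$ and, on input $y$, some machine outside $W$ sends to $M$ in round $t$. Let $f(y)$ be the first such machine. Let $\pi$ be the probability that $x\oplus R_k$ is a trigger.

Suppose $y\in G_t$ is not a trigger but differs from $x$ at $(M,t)$. Then it differs from $x$ at $(M',t-1)$ for some $M'\in W$. As $x\in G_t$, this has probability at most $\beta$ for each $M'$. Hence
$$\pi\ge 2p-(S+1)\beta\ge p.$$
Also, a trigger $y$ differs from $x$ at $(f(y),t-1)$. So for each fixed $M'$, the probability of a trigger with $f(y)=M'$ is at most $\beta$.

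Let $\ell=\lceil16S/\pi\rceil\le17S/\pi$. Then $\ell k\le 17Sk/p=34SN/K_t$, so $\ell k\le k^*$. We can therefore generate $z=x\oplus R_{k^*}$ from $\ell$ independent copies $R^1,\dots,R^\ell$ of $R_k$, together with $k^*-\ell k$ further unit vectors. Put $y_j=x\oplus R^j$. We consider two events.

*Many senders.* Reveal $y_1,y_2,\dots$ in order. While at most $S$ distinct machines $f(y_j)$ have appeared, the next $y_j$ provides a new one with probability at least $\pi-S\beta\ge\pi/2$. The expected number of trials needed for $S+1$ machines is at most $4S/\pi\le\ell/4$. By Markov's inequality, $\ell$ trials suffice with probability at least $3/4$.

*No sender is lost.* Call $j$ *lost* if $y_j$ is a trigger, $z\in G_{t-1}$, and $y_j,z$ differ at $(f(y_j),t-1)$. Given $y_j$, the input $z$ is distributed as $y_j\oplus R_{k^*-k}$. Triggers lie in $G_t$, so the expected number of lost indices is at most
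$$\ell\pi\cdot\frac{K_{t-1}k^*}{N}\le17S\cdot\frac{34}{2500S}<\frac14 .$$

Both events hold with probability at least $1/2$. If they hold and $z\in G_{t-1}$, then $S+1$ machines send to $M$ in round $t$ on input $z$. This is impossible because $G_{t-1}\subseteq G_0$. The claim follows.

Now let the algorithm's bits be random, and put $\eta_t=\max_x\Pr[x\notin G_t]$. We have $\eta_0=\eta_1\le1/N$. Since $k^*$ does not depend on these bits, the claim gives $\Pr[x\in G_t\setminus G_{t+1}]\le2\eta_{t-1}$ for every $x$. Thus $\eta_{t+1}\le\eta_t+2\eta_{t-1}$, and so $\eta_t\le2^t/N$.

Finally, apply (1) with $t=r$ and $k=1$. The conclusion of the lemma fails with probability at most $\eta_{r+1}+\eta_r+K_r/N\le K/N$. ∎

### 2.3 The hard forests

Fix an algorithm as in Theorem 1. After $O(1)$ extra rounds, we may assume that each vertex has its own machine holding its output: its color, its membership in the MIS, or its partner, if any. Let $r$ be the resulting number of rounds, and let $K=(50S)^{2r+1}$. It suffices to prove $K=\Omega(n^{1/12})$ for large $n$.

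Each pair of a vertex and one of its ports has a fixed memory word, which holds the neighbor at that port. These words yield an edge list without communication, so the bound also covers edge-list inputs.

To *switch* an edge $uu'$ of $u$ with an edge $vv'$ of $v$ means to replace them by $uv$ and $u'v'$. This preserves all degrees and changes four words. Switches on disjoint sets of edges change disjoint words.

Two vertices *clash* in a run if the run succeeds and gives them the same color, puts both in the independent set, or leaves both unmatched. Adjacent vertices never clash.

**Lemma 8.** *Let $U$ be a set of $N\ge2$ vertices that lie in distinct components of a forest $F$ and have degree at least $N$. Two random distinct vertices of $U$ clash on $F$ with probability at most $4K/N$.*

*Proof.* Index $N$ of the edges of each vertex of $U$ by the elements of $U$. Let $F_{uv}$ be obtained by switching edge $v$ of $u$ with edge $u$ of $v$.

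For fixed $u$, any subset of these $N-1$ switches yields a forest. Indeed, when they are applied one at a time, each acts on two different trees. They therefore form a cube.

Apply Lemma 7 to the machine of $u$, and symmetrically to that of $v$. Except with probability $2K/(N-1)\le 4K/N$, the run on $F_{uv}$ succeeds and gives $u$ and $v$ the same outputs as the run on $F$. Since they are adjacent in $F_{uv}$, they then do not clash on $F$. ∎

**The construction.** Let $H=\lfloor(n/16)^{1/12}\rfloor$, and let $q$ be a prime in $[H^5,2H^5]$. The forest $F_0$ consists of the following disjoint stars.

- For each $(s,y)\in[H^2]\times\mathbb F_q$, there is a star with $q$ edges indexed by $\mathbb F_q$. Its center is the *hub* $(s,y)$, of *class* $s$.
- For each *line* $\lambda=(a,b)\in\mathbb F_q^2$, there are $H$ stars with $H$ edges each. Their centers are the *roots* of $\lambda$. Their $H^2$ edges are indexed by $[H^2]$.

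This uses at most $4H^2q^2\le n$ vertices, and we pad with isolated vertices. The hubs *on* $\lambda$ are the hubs $(s,as+b)$ for $s\in[H^2]$.

To *attach* $\lambda$, we switch, for every $s$, the root edge $s$ of $\lambda$ with edge $a$ of the hub $(s,as+b)$. Let $F_\lambda$ be the result. In $F_\lambda$, the roots of $\lambda$ lie in distinct components, and all their neighbors are hubs on $\lambda$.

The $q$ lines through a fixed hub have distinct slopes and share no other hub. If any subset of them is attached, only that hub can be adjacent to two roots, so no cycle arises. These $q$ attachments therefore form a cube. All forests used in this section have components of constant diameter.

*Proof of Theorem 1.* For coloring with $\chi\le n^{1/3}$ colors, apply Lemma 8 to the $q$ hubs of class 1 in $F_0$. In a successful run, two random distinct hubs have the same color with probability at least $1/\chi-1/q$. Hence $K=\Omega(q/\chi)=\Omega(n^{1/12})$.

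For the other two problems, choose a uniformly random line $\lambda$. Given its hub of class $s$, the line is uniform among the $q$ lines through that hub. Apply Lemma 7 and take a union bound over the classes. Except with probability $H^2K/q\le K/H$, the runs on $F_0$ and $F_\lambda$ both succeed, and all hubs on $\lambda$ have the same outputs in both.

*Matching.* In $F_0$, a hub is unmatched or is matched to a leaf. If the hubs on $\lambda$ keep these outputs, then all roots of $\lambda$ are unmatched in $F_\lambda$.

*MIS.* Let $X_s$ count the hubs of class $s$ in the MIS of $F_0$, with $X_s=0$ if the run fails. Lemma 8 gives $\mathbb E[X_s(X_s-1)]\le4Kq$. Hence $\mathbb E[X_s]\le\sqrt{5Kq}$. So some hub on $\lambda$ is in this MIS with probability at most $H^2\sqrt{5K/q}\le\sqrt{5K/H}$. If none is, and the hubs keep their outputs, then maximality puts all roots of $\lambda$ in the MIS of $F_\lambda$.

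In both cases, there is a fixed $\lambda$ for which all pairs of its roots clash on $F_\lambda$ with probability at least $1-K/H-\sqrt{5K/H}$. Lemma 8, applied to these $H$ roots, bounds this probability by $4K/H$. Therefore $K\ge H/100$. ∎

## 3 MIS and Matching

In this section we prove Theorem 2. Let $b=\lfloor S^\gamma\rfloor$ for a sufficiently small absolute constant $\gamma>0$, and let $B=2b^3$. We take $C$ large enough that $b\ge\max\{\Delta^*,(24\alpha)^2,\log^2n\}$. We may assume $\Delta^*\ge4$.

### 3.1 Overview

**Review of pipelining.** The degree reduction of [BEPS16] has $O(\log\log n)$ phases, each of which takes the square root of the maximum degree. In [GGJ20], the phases overlap. Each builds its own neighborhoods and lags behind the preceding phase. Fischer, Giliberti, and Grunau [FGG23] simplified this by running the phases on non-adjacent subgraphs, and we adopt their arrangement.

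**New techniques.** Communicating through a high-degree vertex can cost $\log_S n$ rounds. In Section 3.2, we eliminate all degrees above $B$ by a procedure in which these delays telescope.

In Section 3.3, each phase obtains its neighborhoods from the preceding phase by one doubling step. This lets every phase shrink its backlog by the same factor $B$ per iteration. The running time is then the *sum* of $\log_B n$ and the number of phases.

This pipeline needs $\mathrm{poly}(B)$ memory per vertex. In Section 3.4, we shrink the graph first so that this is affordable.

### 3.2 Removing the large degrees

Let $h=\lceil\log_bn\rceil=O(\log_Sn)$. We begin with a version of the peeling algorithm of Barenboim and Elkin [BE10].

**Lemma 9.** *In $O(h)$ rounds and $\tilde O(n)$ global memory, w.h.p. we can assign each vertex an integer time $t(v)$, from a range of length $O(h)$, with the following properties. Orient each edge toward the endpoint with the larger pair $(t(v),\mathrm{ID}(v))$. Then:*

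1. *All outdegrees are at most $b$.*
2. *Any vertex $v$ can broadcast a word to its in-neighbors so that in-neighbor $x$ receives it after $O(t(v)-t(x)+1)$ rounds. These broadcasts can run concurrently.*

*Proof.* Compute the degrees by sorting. Give $v$ a complete $b$-ary tree of agents, called *cells*. Its depth $h_v\le h$ is the least nonnegative integer with $b^{h_v+1}\ge\deg(v)$. This uses $O(\deg(v)+1)$ cells. Place each half-edge of $v$ in an independent, uniformly random leaf. W.h.p., each leaf gets at most $6b$ half-edges. Each edge has an agent that tracks the cells holding its two halves.

Initially all edges are *live*. We perform steps numbered $1-h,\dots,2h+1$. A cell *fires* in the first step in which it holds at most $b$ live half-edges and all its children have fired earlier.

- A non-root cell that fires passes its live half-edges to its parent.
- If the root cell of $v$ fires in step $t$, then $v$ is *peeled* and $t(v)=t$. Its live edges die at the end of the step.

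Dead half-edges stay where they are. A cell holds $O(b^2)$ half-edges, so Fact 4 applies and a step takes $O(1)$ rounds. The out-edges of $v$ are all live when $v$ is peeled, which gives property 1.

We show that all vertices are peeled. Let $U_t$ be the set of vertices not peeled by the end of step $t$. We compare it with sets $\bar U_t$ that do not depend on the random placement. For $t\le0$, let $\bar U_t=V$. For $t\ge1$, put $v$ in $\bar U_t$ if, for some $y\in\{0,\dots,h\}$, it is a vertex of degree more than $b^{y+1}/6$ in $G[\bar U_{t-1-y}]$.

We have $|\bar U_t|\le nb^{-t/2}$. This is clear for $t\le0$, and inductively
$$|\bar U_t|\le\sum_{y=0}^h\frac{12\alpha|\bar U_{t-1-y}|}{b^{y+1}}\le nb^{-t/2}\cdot\frac{24\alpha}{\sqrt b}\le nb^{-t/2}.$$
In particular, $\bar U_{2h+1}$ is empty.

Suppose $v$ has degree at most $b^{y+1}/6$ in $G[\bar U_{t-1-y}]$, and consider a cell of $v$ at depth $y$. The expected number of the corresponding half-edges placed below this cell is at most $b/6$. It exceeds $b$ with probability at most $2^{-b}$. So w.h.p. it is at most $b$ for all $v,t,y$ and all cells. Assume this from now on.

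We prove $U_t\subseteq\bar U_t$ by induction on $t$, the case $t\le0$ being trivial. Suppose $v\in U_t\setminus\bar U_t$. For every $y\le h_v$, we have $v\in U_{t-1-y}\subseteq\bar U_{t-1-y}$, and all edges that are live in step $t-y$ lie in $G[\bar U_{t-1-y}]$. Since $v\notin\bar U_t$, each cell of $v$ at depth $y$ then holds at most $b$ live half-edges in that step. By downward induction on $y$, each such cell fires by step $t-y$. For $y=0$, this contradicts $v\in U_t$. Hence all vertices are peeled.

For property 2, vertex $v$ sends its word down its cell tree. An edge $x\to v$ dies in step $t(x)$. Suppose its half at $v$ then lies in a cell of depth $y\ge1$. That cell has not yet fired, and its ancestors fire in strictly increasing steps. Hence $y\le t(v)-t(x)$, which also holds when $y=0$. The word reaches $x$ in $O(y+1)$ rounds. ∎

**Lemma 10.** *In $O(\log_Sn)$ rounds and $\tilde O(n)$ global memory, w.h.p. we can remove a partial solution so that the maximum degree becomes at most $B$.*

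*Proof.* We use the acyclic orientation of Lemma 9.

*Matching.* Every vertex chooses at most one out-edge, each with probability $b^{-2}$. By sorting, every vertex with a chosen in-edge keeps one such edge. The kept edges form vertex-disjoint directed paths.

A walk along chosen edges continues from each vertex with probability at most $1/b$. So w.h.p. these paths have length $O(h)$. In $O(h)$ rounds, we match every other edge of each path, starting at its head.

This matches every vertex that has a chosen in-edge. A vertex with at least $b^3$ in-edges has one with probability at least $1-e^{-b}$. Thus w.h.p. every unmatched vertex has degree at most $b^3+b\le B$.

*MIS.* Sample every vertex with probability $b^{-2}$. Compute the greedy MIS of the sample in decreasing order of $(t(v),\mathrm{ID}(v))$. That is, a sampled vertex joins if none of its out-neighbors joins. Each vertex broadcasts its decision as soon as it is determined, and unsampled vertices do so immediately.

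The expected number of directed paths on $\ell$ sampled vertices is at most $nb^{-\ell}$. So w.h.p. every chain of dependent decisions has length $O(h)$. Along a chain, the delays $O(t(v)-t(x)+1)$ telescope to $O(h)$. All decisions are therefore made in $O(h)$ rounds.

The degree bound follows from the standard argument for greedy MIS on a sample (see, e.g., [GGK+18]). Fix $v$ and reveal the samples in the greedy order. Whenever a neighbor of $v$ is undominated at its turn, it joins with probability $b^{-2}$, and this removes $v$. So $v$ survives with more than $b^3$ surviving neighbors with probability at most $e^{-b}$.

In both cases, we form the remaining graph by sorting. ∎

### 3.3 A pipeline with equal rates

From now on, the maximum degree is at most $B$. Let $\Delta_j=B^{1/2^j}$, and let $J=O(\log\log n)$ be the first index with $\Delta_J<\Delta^*$.

Suppose every vertex has a *phase* $\varphi(v)\in\{0,\dots,J\}$ with $\deg(v)\le\Delta_{\varphi(v)}$. Let $u_j$ be the number of vertices of phase at most $j$. Put $\mu(v)=\min_{w\in N[v]}\varphi(w)$, and for $j<J$ define
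$$A_j=\{v:\ \mu(v)=j\text{ and }\mu(w)\ge j\text{ for all }w\in N[v]\}.$$
These sets are disjoint, and no edge joins two of them. So partial solutions of the graphs $G[A_j]$ combine into a partial solution of $G$.

Call a vertex *clear* if no vertex within distance 3 has a smaller phase.

**Observation 11.** *For each $j<J$, run $\mathrm{Reduce}(\Delta_j)$ on $G[A_j]$ for $k_j$ successive repetitions, and remove all the resulting solutions from $G$. W.h.p., at most $u_j/\Delta_j^{k_j}$ clear vertices of phase $j$ survive with degree above $\Delta_{j+1}$.*

*Proof.* Vertices of $A_j$ have phase at least $j$. So $G[A_j]$ has maximum degree at most $\Delta_j$, and at most $u_j$ of its vertices have degree above $\Delta_{j+1}$. A clear vertex $v$ of phase $j$ has $N[v]\subseteq A_j$. Now apply Fact 5. ∎

**Lemma 12.** *In a graph of maximum degree at most $B$, w.h.p. we can remove a partial solution so that the maximum degree becomes at most $\Delta_J$. This takes $O(\log_Bn+J)$ rounds and $B^{c_1}$ words per vertex, for an absolute constant $c_1$.*

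*Proof.* Start with all phases equal to 0. Each iteration does the following.

1. Apply Observation 11 with $k_j=2^j$, so that $\Delta_j^{k_j}=B$.
2. Every surviving vertex of phase $j<J$ and degree at most $\Delta_{j+1}$ moves to phase $j+1$. It moves by only one phase, even if its degree is much smaller.

*Number of iterations.* Consider a vertex whose new phase is at most $j<J$. Either it was within distance 3 of a vertex of phase below $j$, or it was clear and stayed in phase $j$. Writing primes for new values and setting $u_{-1}=0$, we get
$$u_j'\le u_j/B+B^4u_{j-1}.$$
Hence the potential $\Psi=\sum_{j<J}B^{-5j}u_j$ satisfies $\Psi'\le(2/B)\Psi$. Initially $\Psi\le2n$. After $O(\log_Bn+J)$ iterations we have $\Psi<B^{-5J}$, and then all remaining vertices have phase $J$.

*Implementation.* Let $V_j$ be the set of remaining vertices of phase at least $j$. We maintain the invariant that, for every $j<J$, each $v\in V_j$ knows its ball of radius $2^j$ in $G[V_j]$. This ball has at most $2\Delta_j^{2^j}=2B$ vertices. Initially, only the balls of radius 1 are needed.

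The sets $A_j\subseteq V_j$ are found in $O(1)$ rounds. Step 1 needs $O(2^j)$ LOCAL rounds on $G[A_j]$. A constant number of exchanges within the stored balls collects the required larger ball, together with the states and random bits of its vertices. Membership in a ball is symmetric, so each vertex sends and receives $B^{O(1)}$ words.

Phases grow by at most one per iteration. Hence, for $j\ge1$, the new $V_j$ is contained in the old $V_{j-1}$. The new ball of radius $2^j$ around $v$ is thus covered by the old balls of radius $2^{j-1}$ around the members of $v$'s own old ball. One doubling step, with the updated phases and deletions, restores the invariant for all $j$ at once.

For small enough $\gamma$, every agent uses at most $\sqrt S$ words. By Fact 4, an iteration takes $O(1)$ MPC rounds. ∎

### 3.4 Memory requirement

The next lemma follows the warm-up and uniform exponentiation scheme of [FGG23]. We modify it by setting vertices aside before their balls outgrow the local memory.

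**Lemma 13.** *In a graph of maximum degree at most $B$, w.h.p. we can remove a partial solution and find a set $Z$ of at most $Jn/B^{c_1+1}$ vertices with the following property. The remaining graph without $Z$ has maximum degree at most $\Delta_J$. This takes $O(\log\log n)$ rounds and $\tilde O(n)$ global memory.*

*Proof.* Here, let $\varphi(v)$ always be the largest $j\le J$ with $\deg(v)\le\Delta_j$. For $j<J$, the number $u_j$ then counts the vertices of degree above $\Delta_{j+1}$, so it never increases. A *basic step* applies Observation 11 with all $k_j=1$. This is an $O(1)$-round LOCAL algorithm.

*Progress.* Let $i$ be the smallest phase within distance 3 of a vertex $v$. Then $v$ is joined to a vertex of phase $i$ by a path of length at most 3 on which all degrees are at most $\Delta_i$. Counting the vertices that are not clear in this way gives
$$u_j'\le \frac{u_j}{\Delta_j}+\sum_{i<j}u_i\Delta_i^4.$$
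Say that phase $j$ *has exponent $a$* if $u_j\le n/\Delta_j^a$. Suppose all phases $i<j$ have exponent $a\ge12$. Since $\Delta_{j-1}=\Delta_j^2$, the sum above is at most $2n\Delta_j^{8-2a}\le n\Delta_j^{-a-3}$. This has two consequences.

- Once all earlier phases have exponent 12, thirteen more steps give phase $j$ exponent 12. So all phases have exponent 12 after $13J$ steps.
- If all phases have exponent $a\ge12$, one step gives them all exponent $a+1/2$.

Let $c_2=\max\{12,c_1+1\}$. We simulate $O(J)$ basic steps directly, using $\tilde O(n)$ memory, until all phases have exponent $c_2$.

*Exponentiation.* Call a vertex *relevant* if it is within distance 2 of a vertex of degree above $\Delta_J$. Basic steps affect only relevant vertices, and they can be carried out on the subgraph that these induce. The set of relevant vertices only shrinks.

We perform iterations $i=0,\dots,J-1$. With $\rho=2^i$, the following invariant holds at the start of iteration $i$:

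- the maximum degree is at most $\Delta_i$;
- all phases have exponent $c_2\rho$;
- each relevant vertex knows its ball of radius $\rho$ in the relevant subgraph.

The iteration simulates $2c_2\rho$ basic steps. As in [BBD+19], one exchange of states and random bits within the balls advances the simulation by $\rho$ LOCAL rounds, so $O(1)$ exchanges suffice. All phases now have exponent $2c_2\rho$.

Next, we take all vertices of degree above $\Delta_{i+1}$ out of the graph and put them in $Z$. There are at most $n/\Delta_i^{2c_2\rho}=n/B^{2c_2}$ of them. Finally, we update the relevant subgraph and double the balls. This restores the invariant. After $J$ iterations, both the degree bound and the bound on $|Z|$ hold.

*Memory.* At the start of iteration $i$, assign each relevant vertex $v$ the smallest phase $j$ that occurs within distance $2\rho+2$ of it. Then $i\le j<J$, and all degrees within that distance are at most $\Delta_j$.

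At most $u_j\Delta_j^{2\rho+3}$ vertices are assigned $j$. Each of them handles at most $\Delta_j^{2\rho+3}\,\mathrm{polylog}\,n\le B^5\,\mathrm{polylog}\,n$ words during the iteration. The total is at most
$$\sum_{j<J}u_j\Delta_j^{4\rho+6}\,\mathrm{polylog}\,n=\tilde O(n),$$
because $4\rho+6\le c_2\rho$. By Fact 4, each iteration takes $O(1)$ rounds. ∎

*Proof of Theorem 2.* Apply Lemma 10 and then Lemma 13. The remaining graph without $Z$ has polylogarithmic degree, and we solve it using Fact 6. We then remove the entire solution found so far, including any vertices of $Z$ that it dominates.

Every remaining edge has an endpoint in $Z$. Isolated vertices are handled trivially, and at most $(B+1)|Z|=O(Jn/B^{c_1})$ other vertices remain. On these we run Lemma 12, which now needs only $\tilde O(n)$ global memory. We finish with Fact 6.

The algorithm sorts $O(1)$ times and uses $O(\log_Sn+\log\log n)$ further rounds. A union bound over the polynomially many bad events gives success w.h.p. ∎

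**Remark about coloring.** Under the assumptions of Theorem 2, Lemma 9 also gives a coloring with $O(b\log n)$ colors in $O(\log_Sn)$ rounds. Every vertex draws a color from each of $\Theta(\log n)$ disjoint palettes of size $2b$. It keeps the first one that none of its out-neighbors drew, which exists w.h.p. Hence Theorem 1 is also asymptotically tight for coloring when the number of colors lies between this bound and $n^{1/3}$.
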